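# On the Largest Solution Count of the Algebraic Load Flow Equations over Sparse Network Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of complex solutions of the load flow equations is governed by the volume of the adjacency polytope of the network. Power networks have few lines per bus, and we ask how large this number can be under that restriction alone. We first show that it never exceeds the Bézout number times the probability that the network stays connected when each line fails with probability $1/2$. We then determine the largest growth rate for every integer $d\ge3$. A network with $N$ buses and at most $dN/2$ lines has at most $\beta_d^N$ isolated non-deficient solutions, where $\beta_d$ is an explicit algebraic number. Almost every $d$-regular topology admits $\beta_d^{N-o(N)}$ of them. For one and a half lines per bus, $\beta_3=((1+\sqrt5)/2)^{5/2}\approx3.3302$.

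## 1. Introduction

The steady states of an AC power network are the solutions of its load flow equations. Homotopy methods find all of them by tracking at least one path for each complex solution, so the complex solution count limits the size of the networks that these methods can handle. For $N$ buses, the bounds that ignore the topology grow like $4^N$ [2, 12]. Chen and Mehta [5] replaced them by the volume of the *adjacency polytope*. Their computations show much slower growth on sparse networks: the base is $2$ for trees and rings, and about $2.29$ for chains of triangles.

These examples do not show how much of the saving comes from sparsity itself and how much from their special shapes. The purpose of this paper is to settle that question. We find the largest growth rate that is possible at each integer average degree $d\ge3$, and we show that a random regular topology attains it.

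In Sec. 2 we recall the equations, state the problems and review earlier work. Sec. 3 contains the results. After some preparation in Sec. 3.1, we prove a bound in terms of network reliability in Sec. 3.2 and a bound in terms of the number of lines in Sec. 3.3. Secs. 3.4 and 3.5 show that the resulting growth rate is attained. Secs. 4 and 5 compare the bounds on concrete networks, and Sec. 6 concludes. Two auxiliary lemmas are proved in the appendices.

## 2. Algebraic formulation

A **network** is a connected simple graph $G=(B,E)$ with $N=n+1$ buses $0,\dots,n$ and $m$ lines. An **arc** is an ordered pair $(i,j)$ with $ij\in E$ or $i=j$. The arcs $(i,i)$ are called **loops** and are not counted as lines. Given admittances $Y_{ij}$ supported on the arcs, injections $S_i$, and a fixed reference voltage $v_0=u_0\ne0$, the **algebraic load flow equations** are

$$\sum_j Y_{ij}^*\,v_iu_j=S_i,\qquad \sum_j Y_{ij}\,u_iv_j=S_i^*,\qquad i=1,\dots,n. \tag{1}$$

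A solution is **non-deficient** if no coordinate vanishes. The physical solutions are those with $u_i=v_i^*$.

With $\mathbf e_0=\mathbf 0\in\mathbb R^n$, the adjacency polytope and the **AP bound** of [5] are

$$\nabla_G=\operatorname{conv}\{(\mathbf e_i,\mathbf e_j):(i,j)\text{ an arc}\},\qquad \mu_G=\operatorname{NVol}_{2n}(\nabla_G).$$

The Bernshtein–Kushnirenko–Khovanskii bound of (1) is attained for suitable $Y$ and $S$ [5], and it equals $\mu_G$ [4]. Thus $\mu_G$ is exactly the largest number of isolated non-deficient complex solutions on the topology $G$.

**Problem Statement 1.** *Given an integer $d\ge3$, how large can $\mu_G$ be for a network with $N$ buses and at most $dN/2$ lines?*

**Problem Statement 2.** *How large is $\mu_G$ for a typical network in which every bus meets $d$ lines?*

The general bounds are the classical Bézout (CB) number $4^n$ and the BBLSY bound $\binom{2n}{n}$ of [2, 12]. The closest later work is that of Davis and Chen [6], who used Postnikov's theory [16] to express $\mu_G$ as a number of draconian sequences. Exact formulas are known for trees, rings, a class of outerplanar graphs, wheels, joins and some dense graphs [6, 7, 15]. The first four families grow at most like $3^N$. In the other direction, keeping only the one-bus draconian inequalities bounds the base by about $3.61$ for cubic networks. We know of no earlier work on either problem. A model for the answer is McKay's theorem on spanning trees of regular graphs [13].

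Throughout, $b=b_d$ is the root in $(1/2,1)$ of $b^d=2b-1$, or equivalently of $b+b^2+\dots+b^{d-1}=1$, and

$$\beta_d=\frac{8(1-b)}{\bigl(4b(1-b)\bigr)^{d/2}}. \tag{2}$$

We will show that the answer to both problems is $\beta_d^{N-o(N)}$.

## 3. The maximum number of solutions of a sparse network

### 3.1. Cells of the adjacency polytope

Let $D(G)$ be the bipartite graph with two **nodes** $i^+,i^-$ for each bus and an edge $i^+j^-$ for each arc $(i,j)$. We identify a set of arcs with a spanning subgraph of $D(G)$.

Restoring the two coordinates of bus $0$ identifies $\nabla_G$ with the root polytope of $D(G)$ in $\mathbb R^B\times\mathbb R^B$ [6, Lemma 4]. We use two facts from [16, §12]. A nonempty set of arcs with $k$ components spans an affine space of dimension $2N-1-k$, and every spanning tree spans a unimodular simplex. So every triangulation of $\nabla_G$ without new vertices has $\mu_G$ maximal simplices, each with $2N-1$ vertices.

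Give the arcs real **costs** $c_{ij}$. A **potential** is a pair $(\phi,\psi)\in\mathbb R^B\times\mathbb R^B$ with $\phi_i+\psi_j\le c_{ij}$ on every arc. An arc is **tight** if equality holds and **slack** otherwise. The set of tight arcs of a potential is called a **cell**. These are the cells of the regular subdivision induced by $c$, as in the polyhedral homotopy [10].

**Lemma 1.** *Let $G$ be a network and let $1/N\le\delta\le1$.*

*(a) For any costs, at most $\mu_G\,(2e/\delta)^{\delta N}$ cells have at most $\delta N$ components.*

*(b) Let $G'$ be a network on the same buses with at most $\delta N$ lines that are not in $G$, where $\delta\le1/3$. Then $\mu_{G'}\le\mu_G\,4^{\delta N}(e/\delta)^{3\delta N}$.*

*Proof.* (a) Refine the subdivision to a triangulation [8]. A cell with $k$ components contains a simplex of the same dimension, and distinct cells give distinct simplices. This simplex arises from a maximal one by deleting $k-1$ vertices. Now use $\sum_{k\le\delta N}\binom{2N}{k}\le(2e/\delta)^{\delta N}$.

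(b) We have $\mu_{G'}\le\mu_{G\cup G'}$ by inclusion of polytopes. For generic costs, $G\cup G'$ has $\mu_{G\cup G'}$ cells that are spanning trees. Deleting the new arcs from one of them leaves a cell of $G$ with at most $2\delta N+1\le3\delta N$ components. At most $4^{\delta N}$ trees give the same cell, so (a) applies. ∎

### 3.2. Solution bound via network reliability

Let $R(G)$ be the probability that $G$ remains connected when each line is deleted independently with probability $1/2$. Equivalently, $2^mR(G)$ is the number of connected spanning subgraphs of $G$.

**Theorem 2.** *Every network satisfies*

$$\mu_G\le4^n\,R(G),$$

*with equality if and only if $G$ is a tree.*

We call $4^nR(G)$ the **reliability bound**. The proof needs a version of $R$ for an arbitrary finite simple graph and a vector $h\in[0,1]^B$. Make each bus $i$ a source, independently, with probability $1-h_i$, and delete lines as before. Let $R(G,h)$ be the probability that every bus is connected to a source. This function is affine in each $h_i$. Moreover,

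$$R(G,h)=R(G-k,h')\quad\text{if }h_k=0, \tag{3}$$

where $h'$ is obtained by halving $h$ at the neighbors of $k$. If $h_k=0$ and all other entries are $1$, then $R(G,h)=R(G)$.

*Proof of Theorem 2.* **Step 1: a transportation problem.** Let $G$ be any finite simple graph, and attach $s_i\ge0$ **taps** to bus $i$. Each bus has a supply $x_i$ and a demand $y_i$. Each tap has an export capacity and an import capacity. All of these are independent exponential random variables of mean $1$. Let $\xi_i$ and $\zeta_i$ be the total export and import capacities at $i$.

Call the data **feasible** if there are shipments $a_{ij}\ge0$ on the arcs with

$$0\le x_i-\sum_ja_{ij}\le\xi_i,\qquad0\le y_i-\sum_ja_{ji}\le\zeta_i\qquad(i\in B).$$

Let $\Pi(G,s)$ be the probability of this event. For $A\subseteq B$, let $\bar A$ consist of $A$ and its neighbors. By Hoffman's circulation theorem [9], feasibility is equivalent to

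$$x(A)-\xi(A)\le y(\bar A)\quad\text{and}\quad y(A)-\zeta(A)\le x(\bar A)\qquad\text{for all }A\subseteq B. \tag{4}$$

**Step 2: adding a tap.** Fix a bus $k$ and all variables except $x_k,y_k$. Let $C$ be the set of feasible pairs $(x_k,y_k)$. Since $A\subseteq\bar A$, each inequality of (4) that involves this pair is a lower bound on $x_k$, a lower bound on $y_k$, or a bound on $x_k-y_k$. Hence $C$ is closed under coordinatewise minima. If $C\neq\emptyset$, it has a least element $(\alpha,\alpha')$, and

$$C=\{(\alpha+p,\alpha'+p'):\ p,p'\ge0,\ -\kappa'\le p-p'\le\kappa\}$$

for some $\kappa,\kappa'\ge0$. The probability that $(x_k,y_k)\in C$ is therefore

$$e^{-\alpha-\alpha'}\bigl(1-\tfrac12e^{-\kappa}-\tfrac12e^{-\kappa'}\bigr).$$

A new tap at $k$ with capacities $\xi,\zeta$ replaces $C$ by $C+[0,\xi]\times[0,\zeta]$. This keeps $(\alpha,\alpha')$ and replaces $(\kappa,\kappa')$ by $(\kappa+\xi,\kappa'+\zeta)$. Since $\mathbb Ee^{-\xi}=\mathbb Ee^{-\zeta}=1/2$,

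$$\Pi(G,s+\mathbf 1_k)=\tfrac12\Pi(G,s)+\tfrac12Q_k(G,s),\qquad Q_k(G,s):=\mathbb E\bigl[e^{-\alpha-\alpha'}\mathbf 1_{C\ne\emptyset}\bigr]. \tag{5}$$

**Step 3: removing a bus.** Delete $k$ and give each of its neighbors one new tap, obtaining $(G-k,s')$. Suppose $C\ne\emptyset$, and take shipments $a$ for the pair $(\alpha,\alpha')$. They satisfy $\sum_{j\ne k}a_{kj}\le\alpha$ and $\sum_{j\ne k}a_{jk}\le\alpha'$.

Their restriction to $G-k$ is feasible provided that the new tap at each neighbor $j$ has export capacity at least $a_{jk}$ and import capacity at least $a_{kj}$. This has probability at least $e^{-\alpha-\alpha'}$, so

$$Q_k(G,s)\le\Pi(G-k,s'). \tag{6}$$

We claim that $\Pi(G,s)\le R(G,h)$ for $h_i=2^{-s_i}$. Both sides equal $1$ for the empty graph. For a nonempty graph without taps, $\Pi=0$, since feasibility forces $x(B)=y(B)$. Otherwise (5) and (6) give

$$\Pi(G,s+\mathbf 1_k)\le\tfrac12\Pi(G,s)+\tfrac12\Pi(G-k,s').$$

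By (3) and its affine dependence on $h_k$, the function $R$ satisfies the same relation with equality. The claim follows by induction on the number of buses and then on the number of taps.

**Step 4: the volume.** Now let $G$ be a network without taps, and let $k$ be any bus. The feasible vectors $(x,y)$ form the cone $K$ over $\nabla_G$. We integrate over $K$ in the $2n+1$ coordinates other than $y_k$.

A triangulation splits $K$ into $\mu_G$ unimodular cones, and each generator has coordinate sum $2$. On the other hand, $\kappa=\kappa'=0$ here, so each nonempty set $C$ is a ray. Evaluating the integral in these two ways gives

$$\frac{\mu_G}{2^{2n+1}}=\int_Ke^{-x(B)-y(B)}=Q_k(G,0)\int_0^\infty e^{-2p}\,dp .$$

Thus $\mu_G=4^nQ_k(G,0)\le4^n\Pi(G-k,s')\le4^nR(G)$.

**Step 5: equality.** A tree has $\mu_G=2^n$ [6, Corollary 14] and $R(G)=2^{-n}$. If $G$ is not a tree, choose $k$ on a cycle. Some component $H$ of $G-k$ then contains two neighbors of $k$.

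The all-ones vector lies in the relative interior of the cone of any connected graph. Consider the event that $(x,y)$ is close to this vector on $G-k$ and that every component of $G-k$ has a surplus of supply. This event has positive probability. On it, each component can export its entire surplus through any one of the neighbors of $k$ that it contains.

The shipments chosen in Step 3 have $a_{jk}>0$ for some $j\in H$. By using another neighbor, $G-k$ is feasible with positive probability even when the export capacity at $j$ is below $a_{jk}$. So (6) is strict. ∎

### 3.3. Solution bound via the number of lines

**Theorem 3.** *Every network satisfies, for all $0<\lambda\le1$,*

$$\mu_G\le\left(\frac{4\lambda^\lambda}{(1+\lambda)^{1+\lambda}}\right)^{n}\left(\frac{4^\lambda(1+\lambda)^{2+2\lambda}}{(1+2\lambda)^{1+2\lambda}}\right)^{m}. \tag{7}$$

*If $d\ge3$ is an integer and $m\le dN/2+t$ with $t\ge0$, then $\mu_G\le3^t\beta_d^N$.*

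*Proof.* Inequality (7) is Theorem 2 combined with the estimate of $R(G)$ in Lemma 7 of Appendix A.

For $0<\lambda\le1$, the first base in (7) is at least $1$ and the second lies in $[1,64/27]$. Take $\lambda=b^d/(1-b^d)$, which is less than $1$. Then

$$\frac{\lambda}{1+\lambda}=b^d,\qquad1+\lambda=\frac1{2(1-b)},\qquad1+2\lambda=\frac b{1-b}.$$

The two bases become $8(1-b)\,b^{d\lambda}$ and $b^{-2\lambda}/(4b(1-b))$. The first, multiplied by the second to the power $d/2$, is $\beta_d$. ∎

### 3.4. A local model of a cell

To prove that $\beta_d$ is attained, we will exhibit many cells with few components and apply Lemma 1. This subsection constructs the local statistics of such a cell for independent exponential costs. The construction is a belief propagation fixed point [14], in the spirit of Aldous's treatment of the random assignment problem [1]. Its existence reduces to a planar differential equation.

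Fix $d\ge3$ and put $g(x)=bx^{d-1}$. Lemma 8 of Appendix B provides a smooth, strictly decreasing function $w$ with $w(-\infty)=1$ and $w(+\infty)=b$ such that

$$w'(t)+w(t)=b+\tfrac12-r(-t),\qquad r(t):=g(w(t))-\tfrac12g\bigl(w(t)+w(-t)-1\bigr). \tag{8}$$

Its derivative decays exponentially at both ends. Note that $r(-\infty)=\frac12$ and $r(+\infty)=b-\frac12$.

Give each bus $d$ numbered **ports**. A **state** of a bus consists of two real numbers $\phi,\psi$ and a **mark** from $\{0,\mathrm{in}^+,\mathrm{in}^-,\mathrm{out}^+,\mathrm{out}^-\}$ on each port. Two kinds of states are allowed.

- **Joined:** $\phi+\psi=0$, and exactly one port has an out mark.
- **Split:** $\phi+\psi<0$, exactly one port is marked $\mathrm{out}^+$, and exactly one is marked $\mathrm{out}^-$.

Loops will have cost zero, so a bus is joined when its loop is tight. A nonzero mark records a tight arc at the node $i^+$ or $i^-$, together with a direction for that arc.

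On states we use counting measure for the marks, times $dL=d\phi$ on $\{\phi+\psi=0\}$ or $dA=d\phi\,d\psi$ on $\{\phi+\psi<0\}$. The **label** of a port is $\ell=(\phi,\psi,\text{mark})$. Put $\rho(t)=e^{-t}\mathbf 1_{t>0}$ and $\bar\rho(t)=\min(1,e^{-t})$, and define the symmetric weight

$$W(\ell,\ell')=\begin{cases}\bar\rho(\phi+\psi')\,\bar\rho(\psi+\phi')&\text{for marks }(0,0),\\ \rho(\phi+\psi')&\text{for marks }(\mathrm{out}^+,\mathrm{in}^-),\ (\mathrm{in}^+,\mathrm{out}^-),\\ \rho(\psi+\phi')&\text{for marks }(\mathrm{out}^-,\mathrm{in}^+),\ (\mathrm{in}^-,\mathrm{out}^+).\end{cases}$$

In these five cases we say that the marks **match**. Otherwise $W=0$. At most one of $\phi+\psi'$ and $\psi+\phi'$ is positive, because their sum is at most $0$.

**Lemma 4.** *There are a probability law $\nu$ on states and a symmetric probability law $\sigma$ on pairs of labels with the following properties. The law $\nu$ has exponential tails. The label of each port under $\nu$ has the marginal law of $\sigma$. Finally,*

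$$h(\nu)-\tfrac d2I(\sigma)+\tfrac d2\,\mathbb E_\sigma\log W=\log\beta_d, \tag{9}$$

*where $h$ is differential entropy, $I$ is mutual information, and all terms are finite.*

*Proof.* Put $f(\phi,\psi)=\frac12g(w(\phi)+w(\psi)-1)$. Define a positive measure $\mathcal C$ on labels by

$$\mathcal C=\begin{cases}4f_{\phi\psi}\,dA-2(f_\phi+f_\psi)\,dL&\text{for each of the marks }0,\ \mathrm{in}^+,\ \mathrm{in}^-,\\ -2f_\psi\,dA+f\,dL&\text{for }\mathrm{out}^+,\\ -2f_\phi\,dA+f\,dL&\text{for }\mathrm{out}^-.\end{cases}$$

The $\psi$-marginal of the third measure has density $2f(-\infty,t)-f(-t,t)=r(t)$. The $\psi$-marginal of the first has density

$$2(f_\psi-f_\phi)(-t,t)-4f_\psi(-\infty,t)=-2r'(t).$$

In particular, the first measure has total mass

$$4\bigl(f(-\infty,-\infty)-f(-\infty,+\infty)\bigr)=2(1-b). \tag{10}$$

Since $w$ is bounded, integrating (8) gives the first identity below. The second follows from it by differentiation, and the third by integration by parts.

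$$\begin{aligned}\int\rho(\phi+t)\,r(t)\,dt&=b+\tfrac12-w(\phi),\\ \int\rho(\phi+t)\,(-2r'(t))\,dt&=-2w'(\phi),\\ \int\bar\rho(\phi+t)\,(-2r'(t))\,dt&=2(w(\phi)-b).\end{aligned}$$

Let $M(\ell)=\int W(\ell,\ell')\,\mathcal C(d\ell')$. Suppressing $(\phi,\psi)$ from the notation, we obtain

$$M(\mathrm{in}^+)=b+\tfrac12-w(\phi),\qquad M(\mathrm{out}^+)=-2w'(\phi).$$

By symmetry, the same formulas hold for $\mathrm{in}^-$ and $\mathrm{out}^-$ with $\psi$ in place of $\phi$. For the marks $(0,0)$, one of the two factors of $W$ equals $1$, so their product is their sum minus $1$. Hence $M(0)=2(w(\phi)+w(\psi)-1-b)$, and

$$M(0)+M(\mathrm{in}^+)+M(\mathrm{in}^-)=w(\phi)+w(\psi)-1. \tag{11}$$

Consider the measure on states with density $\prod_{\text{ports}}M$. Summing over the marks of $d-1$ ports by means of (11) shows that the label of the remaining port has measure $\frac2bM\,\mathcal C$. Summing over all $d$ ports gives the first measure in the definition of $\mathcal C$, with $f$ replaced by $(w(\phi)+w(\psi)-1)^d$. As in (10), the total mass is

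$$Z=4(1-b^d)=8(1-b),\qquad\text{and so}\qquad Z':=\int M\,d\mathcal C=\tfrac b2Z=4b(1-b).$$

Let $\nu$ have density $Z^{-1}\prod M$, and let $\sigma=W\,(\mathcal C\otimes\mathcal C)/Z'$. Both have label marginal $M\mathcal C/Z'$.

The density of $\nu$ is bounded and decays exponentially, so $h(\nu)$ and $\mathbb E_\sigma\log W$ are finite. Since $M$ is bounded, $\mathbb E\log M$ is finite as well. Now

$$h(\nu)=\log Z-d\,\mathbb E\log M,\qquad I(\sigma)=\log Z'+\mathbb E_\sigma\log W-2\,\mathbb E\log M.$$

The left side of (9) is therefore $\log Z-\frac d2\log Z'=\log\beta_d$. ∎

### 3.5. Random regular networks

**Theorem 5.** *Fix an integer $d\ge3$. Let $G$ be a uniformly random simple $d$-regular graph on $N$ buses, with $dN$ even. Then $\mu_G^{1/N}\to\beta_d$ in probability as $N\to\infty$.*

We use the pairing model, in which the $dN$ ports are paired uniformly at random to form a multigraph $P$. The following facts are in [17].

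- The multigraph $P$ is simple with probability bounded away from zero. Given this, it is uniformly distributed, and it is connected with probability tending to $1$.
- If a function $\Delta(P)$ changes by at most $2$ whenever two pairs are switched, then $\Pr(|\Delta-\mathbb E\Delta|\ge t)\le2e^{-t^2/(4dN)}$ [17, Theorem 2.19].

*Proof.* Theorem 3 gives the upper bound. For the lower bound fix a small $\eta>0$. Constants in $O(\cdot)$ depend only on $d$, and $N$ is large in terms of all other parameters.

**Step 1: rounding.** Replace $(\phi,\psi)$ by $(\lfloor\phi/\eta\rfloor,\lfloor\psi/\eta\rfloor)$ in a split state, and by $(\lfloor\phi/\eta\rfloor,-\lfloor\phi/\eta\rfloor)$ in a joined state. The sum of the two coordinates remains negative in the first case and zero in the second.

Give the loops cost $0$. Give the other arcs independent integer costs with $\Pr(c\ge k)=e^{-\eta(k+2)}$ for $k\ge-2$. For two rounded labels with matching marks, let $W_\eta$ be the probability that the marked arc of the line, if there is one, is tight and its unmarked arcs are slack. If the marks do not match, put $W_\eta=0$.

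When $|k-t/\eta|<2$ we have

$$\Pr(c=k)\ge\eta e^{-5\eta}\rho(t),\qquad\Pr(c>k)\ge e^{-5\eta}\bar\rho(t).$$

Therefore $W_\eta\ge e^{-10\eta}\eta^\chi W$, where $\chi$ is $1$ if the marks are nonzero and $0$ otherwise.

A rounded state with $j$ out marks comes from a set of measure at most $\eta^j$. So the Shannon entropy $H$ of the rounded law is at least $h(\nu)+(\mathbb Ej)\log(1/\eta)$. Here $\mathbb Ej=\frac d2\mathbb E\chi$, because every marked pair contains exactly one out mark. Rounding does not increase mutual information. The terms in $\log\eta$ cancel, and (9) shows that the rounded laws satisfy

$$H-\tfrac d2I+\tfrac d2\,\mathbb E\log W_\eta\ge\log\beta_d-5d\eta .$$

Next, merge all states having a coordinate outside $[-\Lambda,\Lambda]$ into one **idle** state, whose ports carry an idle label. Put $W_\eta=1$ on pairs involving that label. This neither increases $I$ nor decreases $\mathbb E\log W_\eta$, and the entropy converges to its previous value as $\Lambda\to\infty$.

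Choose the integer $\Lambda$ so large that $(\log\Lambda)/\Lambda\le\eta$, the idle state has probability less than $1/(2\Lambda)$, and the resulting finite laws $\nu',\sigma'$ satisfy

$$H(\nu')-\tfrac d2I(\sigma')+\tfrac d2\,\mathbb E_{\sigma'}\log W_\eta\ge\log\beta_d-6d\eta. \tag{12}$$

**Step 2: a first moment.** Define

$$X(P)=\sum\ \prod_{\text{lines of }P}W_\eta ,$$

where the sum runs over all assignments of these finitely many states to the buses with at most $N/\Lambda$ idle buses.

The consistency conditions between $\nu'$ and $\sigma'$ are rational linear equations. We may therefore approximate these laws arbitrarily well by consistent rational laws with the same supports.

Let $N$ be a multiple of a suitable fixed even integer. By Stirling's formula, $e^{NH(\nu')+o(N)}$ assignments have empirical law $\nu'$. For each of them, the pairs of labels along the lines have empirical law $\sigma'$ with probability $e^{-dNI(\sigma')/2+o(N)}$. For other $N$, add boundedly many idle buses paired among themselves, which costs only a polynomial factor. By (12),

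$$\mathbb EX\ge\beta_d^Ne^{-7d\eta N}. \tag{13}$$

**Step 3: short cycles.** A cycle is **short** if its length is less than $\Lambda$, including lengths $1$ and $2$. Call $P$ **good** if it has at most $N/\Lambda^2$ bus-disjoint short cycles.

For $k=\lceil N/\Lambda^2\rceil$, the expected number of families of $k$ disjoint short cycles is at most $(\sum_{l<\Lambda}d^{2l})^k/k!$. This is superexponentially small in $N$, while $X$ is at most exponentially large. So the pairings that are not good contribute $o(1)$ to (13).

Let $P$ be good. Let $U$ consist of the buses of a maximal family of disjoint short cycles, together with one bus from each component that this family misses. Such a component contains a cycle that is not short, and so it has at least $\Lambda$ buses. Thus $|U|\le2N/\Lambda$, and $P-U$ has no short cycle.

Erase the lines that join a bus to itself, merge parallel lines, and add the missing lines of a path through $U$. This produces a network $G_P$ with $G_P-U=P-U$ and with at most $dN/2+2N/\Lambda$ lines.

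**Step 4: from assignments to cells.** We claim that every good $P$ satisfies

$$X(P)\le e^{O(\eta)N}\mu_{G_P}. \tag{14}$$

Call an assignment **compatible** with the costs if, on every line between non-idle buses outside $U$, the marks match, the marked arc is tight, and the unmarked arcs are slack. Since $W_\eta\le1$, the quantity $X(P)$ is at most the expected number of compatible assignments. We bound this number for fixed costs.

Let $U'$ consist of $U$ and the idle buses. Let $U''$ consist of $U'$ and its neighbors in $P$. Then $|U''|=O(N/\Lambda)$, and there are $O(\Lambda^2)$ states. So the set $U'$ and the states on $U''$ can be chosen in $e^{O(\eta)N}$ ways. Fix these data.

Take a compatible assignment and replace its coordinates on $U'$ by very negative numbers. The result is a potential for $G_P$. Its cell $F$ consists of the marked arcs between buses outside $U'$ and the loops of the joined buses outside $U'$.

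Direct each marked arc of $F$ away from the node with the out mark. Direct each loop of $F$ toward the node with the out mark. Every node then has out-degree at most $1$. The nodes of out-degree $0$ belong to buses of $U''$ and are determined by the fixed data. Hence each component of $F$ is either a tree directed toward one of these nodes or contains exactly one cycle.

A cycle of $F$ uses at most one arc of each line. It therefore projects to a nonempty closed trail in $P-U$, and so it has at least $\Lambda$ nodes. It follows that $F$ has $O(N/\Lambda)$ components. By Lemma 1(a), there are at most $e^{O(\eta)N}\mu_{G_P}$ choices for $F$.

Given $F$, the potential outside $U'$ is determined by one value in each component, with at most $2\Lambda+1$ choices. Each component admits at most two systems of directions, and the directions determine the remaining marks. This proves (14).

**Step 5: concentration.** By (14) and Theorem 3, $X(P)\le\beta_d^Ne^{O(\eta)N}$ for every good $P$. Let $\mathcal P$ be the set of good pairings with $X(P)\ge\frac12\beta_d^Ne^{-7d\eta N}$. Comparing with (13), and using (14) again, we get

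$$\Pr(\mathcal P)\ge e^{-O(\eta)N},\qquad\mu_{G_P}\ge\beta_d^Ne^{-O(\eta)N}\quad\text{for }P\in\mathcal P.$$

Let $\Delta$ be the least number of pairs in which a pairing differs from a member of $\mathcal P$. The concentration inequality with $t=\mathbb E\Delta$ gives $\mathbb E\Delta=O(\sqrt\eta)N$. Applying it again shows that $\Delta=O(\sqrt\eta)N$ with probability tending to $1$. The same is then true for the random simple graph $G$.

So, with probability tending to $1$, $G$ is connected and some $G_P$ with $P\in\mathcal P$ has only $O(\sqrt\eta)N$ lines outside $G$. Lemma 1(b) gives

$$\mu_G\ge\beta_d^N\,e^{-O(\sqrt\eta\log(1/\eta))N}.$$

Since $\eta$ was arbitrary, the theorem follows. ∎

**Corollary 6.** *For every integer $d\ge3$, the maximum of $\mu_G$ over networks with $N$ buses and at most $dN/2$ lines lies between $\beta_d^{N-o(N)}$ and $\beta_d^N$.*

*Proof.* Combine Theorems 3 and 5. If $dN$ is odd, attach a pendant bus to a regular network on $N-1$ buses. This doubles $\mu_G$ [6, Theorem 13]. ∎

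For networks with at most $dN/2$ lines, the counts of isolated non-deficient solutions therefore satisfy

$$\text{physical count}\ \le\ \text{complex count}\ \le\ \mu_G\ \le\ 4^nR(G)\ \le\ \beta_d^N .$$

For almost every $d$-regular topology and suitable $Y$ and $S$, the last four terms agree up to a factor $e^{o(N)}$.

## 4. Solution bounds for certain power networks

### 4.1. Regular networks

Table 1 lists the growth rates. The last row gives the rate $\bigl(2\binom{2d-2}{d-1}\bigr)^{1/d}$ of the chains of $d$-cliques studied in [5], which also have at most $dN/2$ lines.

| $d$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $\beta_d$ | 3.3302 | 3.7069 | 3.8633 | 3.9343 |
| Chain of $d$-cliques | 2.29 | 2.51 | 2.69 | 2.82 |

*Table 1. Growth of the solution count per bus.*

For $d=3$, the number $b$ is the reciprocal of the golden ratio and $1-b=b^2$, so $\beta_3=b^{-5/2}$. For large $d$, formula (2) gives $\beta_d=4-2^{2-d}+O(d\,4^{-d})$. The saving in the base that sparsity alone guarantees thus shrinks exponentially with the average degree.

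### 4.2. Trees, rings and clusters

For a ring, $\mu_G=N2^{N-2}$ [6], while the reliability bound is $(N+1)2^{N-2}$. Table 2 compares the two on networks with 12 buses. The AP values come from [5, 15].

| Network | AP bound | Reliability bound | BBLSY bound |
|---|---|---|---|
| Tree | 2048 | 2048 | 705432 |
| Ring | 12288 | 13312 | 705432 |
| Chain of four triangles | 10368 | 32768 | 705432 |
| Chain of three 4-cliques | 32000 | 219488 | 705432 |
| $K_{2,10}$ | 35326 | 232100 | 705432 |

*Table 2. Solution bounds for networks with 12 buses.*

The reliability bound does not give the correct growth rate for every family. For $K_{2,k}$ it equals $4(3^k-2^k)$, while $\mu_G=2^{k-2}(k^2+3k+8)-2$ [6, 15].

## 5. IEEE 14 bus system

The IEEE 14 bus network has 20 lines, and its reliability bound can be found by hand. Apart from one pendant bus, it consists of three parallel branches between buses 6 and 9. For each branch, count the connected spanning subgraphs, and also the spanning subgraphs with exactly two components that separate 6 from 9. Series and parallel reduction gives the pairs $(192,352)$, $(1,3)$ and $(4,10)$.

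The network therefore has $544\cdot4\cdot14-352\cdot3\cdot10=19904$ connected spanning subgraphs, and

$$4^{13}R(G)=2^{6}\cdot19904=1273856.$$

This is within a factor of $3$ of the exact count $427680$ found in [5]. The BBLSY bound is $10400600$ and the CB bound is $67108864$.

## 6. Conclusion and outlook

The fraction of the Bézout number that a topology can realize is at most its reliability at failure probability $1/2$. This leads to the exact largest growth rate $\beta_d$ at each integer average degree $d\ge3$, and almost all regular topologies attain that rate. The small counts of trees, rings and chains of cliques therefore depend on their structure as well as on their sparsity.

Two questions remain. For a non-integer average degree, (7) gives an upper bound, but we have not shown that it is sharp. Also, our lower bound concerns complex solutions. It limits every method that enumerates them, but it does not say how many of them can be physical.

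## Appendix A. An estimate for the reliability

Upper bounds on the number of connected spanning subgraphs in terms of degrees were studied in [3]. We need the following bound of Bethe type. It is only a tool here, and we claim no novelty for it. The proof follows a Bethe free energy along a monotone belief propagation iteration, a device used for ferromagnets in [11].

Put $L(x)=x\log x$ and

$$\mathcal E(\lambda)=L(1+\lambda)-L(\lambda),\qquad J(\lambda,\lambda')=L(1+\lambda)+L(1+\lambda')-L(1+\lambda+\lambda')+(\lambda+\lambda')\log2 .$$

**Lemma 7.** *Every network satisfies $\log R(G)\le mJ(\lambda,\lambda)-n\,\mathcal E(\lambda)$ for $0<\lambda\le1$.*

*Proof.* Consider a finite simple graph with a vector $h$ as in Sec. 3.2. Call $h$ **proper** if every component contains a bus with $h_i<1$. For numbers $q_{ij}\in[\frac12,1]$ on the ordered pairs of adjacent buses, define

$$(T_hq)_{ij}=\Bigl(2-h_i\prod_{k\sim i,\,k\ne j}q_{ki}\Bigr)^{-1},\qquad Z_{ij}=2(q_{ij}+q_{ji}-2q_{ij}q_{ji}),$$

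$$\mathcal B_h(q)=\prod_{j\in B}\Bigl(1-h_j\prod_{i\sim j}q_{ij}\Bigr)\Big/\prod_{ij\in E}Z_{ij}.$$

We have $Z_{ij}=0$ only if $q_{ij}=q_{ji}=1$. At a fixed point of $T_h$, these equalities propagate and force $h=1$ on the whole component. So all $Z_{ij}$ are positive at a fixed point when $h$ is proper.

**Step 1: monotone iteration.** Suppose that $h$ is proper, all $Z_{ij}$ are positive, and either $T_hq\ge q$ or $T_hq\le q$. Update the coordinates cyclically, one at a time, by $q_{ij}\leftarrow(T_hq)_{ij}$. Since $T_h$ is monotone, the assumed inequality persists, and $q$ converges monotonically to a fixed point $q^*$. The $Z_{ij}$ stay positive along the way.

As a function of $s=q_{ij}$, the quantity $\mathcal B_h$ is a nonnegative multiple of

$$\frac{1-\pi s}{1-\pi's},\qquad\pi=2-\frac1{(T_hq)_{ji}},\qquad\pi'=2-\frac1{q_{ji}}.$$

If $T_hq\ge q$, then $\pi\ge\pi'$ and the update raises $s$. If $T_hq\le q$, then $\pi\le\pi'$ and the update lowers $s$. Neither update increases $\mathcal B_h$. Hence $\mathcal B_h(q^*)\le\mathcal B_h(q)$.

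**Step 2: $R(G,h)\le\mathcal B_h(q)$ for proper $h$ and any fixed point $q$.** We use induction on the number of buses, and then on the number of buses with $0<h_i<1$. The empty graph is trivial. Otherwise choose $k$ with $h_k<1$.

If $h_k=0$, then $q_{kj}=\frac12$ and $Z_{kj}=1$ for each neighbor $j$. The reduction (3) preserves properness, the fixed point property, and both sides of the inequality. So the induction hypothesis applies.

If $0<h_k<1$, note that both sides are affine in $h_k$ when $q$ is held fixed. It suffices to compare them after changing $h_k$ to $0$ or to $1$. If the new vector is not proper, then $R=0$. If it is proper, then $Tq\le q$ or $Tq\ge q$, respectively, and Step 1 together with the induction hypothesis gives $R\le\mathcal B(q^*)\le\mathcal B(q)$.

**Step 3: choosing a fixed point.** Let $G$ be a network, with $h_0=0$ and $h_i=1$ otherwise. For vectors $(\lambda_i)\ge0$ with $\lambda_0=0$, put

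$$\mathcal F=\sum_{ij\in E}J(\lambda_i,\lambda_j)-\sum_i\mathcal E(\lambda_i).$$

Pinsker's inequality gives

$$J(\lambda,\lambda')\ge\frac{(\lambda-\lambda')^2}{2(2+\lambda+\lambda')}-\log4 .$$

Since $G$ is connected, the first sum in $\mathcal F$ grows at least linearly in $\max_i\lambda_i$. The second grows logarithmically. So $\mathcal F$ has a minimizer. At the minimizer $\lambda_j>0$ for $j\ne0$, because $\mathcal E'(0+)=+\infty$.

At this point put $q_{ij}=(1+\lambda_i+\lambda_j)/(2(1+\lambda_j))\ge\frac12$. Stationarity reads

$$\prod_{i\sim j}q_{ij}=\frac{\lambda_j}{1+\lambda_j}\qquad(j\ne0),$$

and substitution gives $T_hq=q$. If some $q_{ij}>1$, then $\lambda_i>\lambda_j+1$, and the fixed point equation forces $q_{ki}>1$ for some $k$. This cannot continue indefinitely, so $q\le1$.

Next, use the identities

$$J(\lambda_i,\lambda_j)=-\log Z_{ij}-\lambda_j\log q_{ij}-\lambda_i\log q_{ji},\qquad\mathcal E(\lambda)=\log(1+\lambda)-\lambda\log\frac\lambda{1+\lambda}.$$

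Together with stationarity, they show that $\log\mathcal B_h(q)=\min\mathcal F$. By Step 2, $\log R(G)\le\min\mathcal F$.

Finally, evaluate $\mathcal F$ at $\lambda_1=\dots=\lambda_n=\lambda$. For $\lambda\le1$, the function $J(\lambda,\cdot)$ is nondecreasing, so each line at bus $0$ contributes at most $J(\lambda,\lambda)$. ∎

## Appendix B. The profile lemma

**Lemma 8.** *For every integer $d\ge3$, equation (8) has a smooth, strictly decreasing solution $w:\mathbb R\to(b,1)$ with $w(-\infty)=1$ and $w(+\infty)=b$. Its derivative decays exponentially at both ends.*

*Proof.* On the square $[b,1]^2$, put $z=x+y-1$, so that $0<z\le\min(x,y)$. Define

$$\mathcal H(x,y)=\frac bd\Bigl(x^d+y^d-\frac12z^d\Bigr)+xy-\Bigl(b+\frac12\Bigr)(x+y).$$

This function is symmetric, and $\mathcal H_x=g(x)-\frac12g(z)+y-b-\frac12$. It is strictly convex in each variable separately. The corners $(1,b)$ and $(b,1)$ are critical points with a common value $\mathcal H_0$. In particular, $\mathcal H(1,y)>\mathcal H_0$ for $y>b$. We will join these two corners by a level curve.

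The function $x-g(x)$ is strictly concave and equals $1-b$ at both ends of $[b,1]$. Matching the points where it takes equal values defines a decreasing involution $\iota$ of $[b,1]$. Let $\Gamma$ be the curve $x=\iota(y)$.

On the half of $\Gamma$ where $x>y$, we have $g(x)-g(y)=x-y$. Convexity of $g'$, and the inequality of arithmetic and geometric means applied to $1=b\sum_{i=0}^{d-2}x^iy^{d-2-i}$, give

$$g'(x)+g'(y)\ge2,\qquad g'(x)\,g'(y)<1. \tag{15}$$

Parametrize this half by $\theta=x-g(x)=y-g(y)$, starting at the corner $(1,b)$. By (15),

$$\frac{dz}{d\theta}=\frac{g'(x)+g'(y)-2}{g'(x)+g'(y)-1-g'(x)g'(y)}\in[0,1).$$

Along $\Gamma$ we have $\mathcal H_x=\mathcal H_y=z-\frac12g(z)-\theta+\frac12-b$. This expression vanishes at the corner, and its derivative $(1-\frac12g'(z))\,dz/d\theta-1$ is negative. Also $d\mathcal H/d\theta=\mathcal H_x\,dz/d\theta\le0$. By symmetry and continuity,

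$$\mathcal H_x=\mathcal H_y<0\quad\text{and}\quad\mathcal H\le\mathcal H_0\qquad\text{at all interior points of }\Gamma.$$

Strict convexity in $x$ now shows that each $y\in(b,1)$ has exactly one $x\in(\iota(y),1)$ with $\mathcal H(x,y)=\mathcal H_0$, and that $\mathcal H_x>0$ there. The region $x>\iota(y)$ is symmetric, so the same holds with the variables exchanged. These points form a smooth, symmetric, strictly decreasing curve that joins the two corners.

This curve is an orbit of the system $\dot x=\mathcal H_y$, $\dot y=-\mathcal H_x$. The orbit is defined for all time, since its endpoints are equilibria. Start it on the diagonal at $t=0$. Uniqueness gives $x(t)=y(-t)$, so $w=y$ is strictly decreasing, has the stated limits, and satisfies (8).

At either corner, the Hessian determinant of $\mathcal H$ is

$$\tfrac12\bigl(g'(1)g'(b)-1\bigr)-\tfrac12\bigl(1-g'(b)\bigr)^2,$$

which is negative by (15). The corners are thus hyperbolic saddles, and the convergence is exponential. ∎

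## References

[1] D. Aldous, *The ζ(2) limit in the random assignment problem*, Random Structures Algorithms 18 (2001).

[2] J. Baillieul and C. I. Byrnes, *Geometric critical point analysis of lossless power system models*, IEEE Trans. Circuits Syst. 29 (1982).

[3] M. Borbényi, P. Csikvári and H. Luo, *On the number of forests and connected spanning subgraphs*, arXiv:2005.12752.

[4] T. Chen, *Unmixing the mixed volume computation*, arXiv:1703.01684.

[5] T. Chen and D. Mehta, *On the network topology dependent solution count of the algebraic load flow equations*, IEEE Trans. Power Syst. 33 (2018); arXiv:1512.04987.

[6] R. Davis and T. Chen, *Computing volumes of adjacency polytopes via draconian sequences*, Electron. J. Combin. 29 (2022); arXiv:2007.11051.

[7] R. Davis, J. Jakovleski and Q. Pan, *Normalized volumes of type-PQ adjacency polytopes for certain classes of graphs*, arXiv:2202.09853.

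[8] J. A. De Loera, J. Rambau and F. Santos, *Triangulations*, Springer, 2010.

[9] L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

[10] B. Huber and B. Sturmfels, *A polyhedral method for solving sparse polynomial systems*, Math. Comp. 64 (1995).

[11] F. Koehler, *Fast convergence of belief propagation to global optima: beyond correlation decay*, NeurIPS, 2019.

[12] T. Y. Li, T. Sauer and J. A. Yorke, *Numerical solution of a class of deficient polynomial systems*, SIAM J. Numer. Anal. 24 (1987).

[13] B. D. McKay, *Spanning trees in regular graphs*, European J. Combin. 4 (1983).

[14] M. Mézard and A. Montanari, *Information, Physics, and Computation*, Oxford University Press, 2009.

[15] H. Ohsugi and A. Tsuchiya, *PQ-type adjacency polytopes of join graphs*, arXiv:2103.15045.

[16] A. Postnikov, *Permutohedra, associahedra, and beyond*, Int. Math. Res. Not. (2009).

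[17] N. C. Wormald, *Models of random regular graphs*, in Surveys in Combinatorics, Cambridge University Press, 1999.
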